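\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pb}{\bar p}
\newcommand{\eb}{\bar\epsilon^{*}}
\newcommand{\seeapp}{\noindent\textbf{Proof.} See the Appendix.\hfill$\blacksquare$\medskip}

\begin{document}
\title{Nested multi-step predictions for linear systems:\\the price of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent $p$-steps-ahead predictors have small worst-case errors, but the intervals they assign to the same future output need not be nested as time advances. This breaks the usual proof of recursive feasibility in Model Predictive Control (MPC). We determine how much the optimal intervals must be widened to become nested under an unchanged input plan. The setting is that of stable single-input/single-output ARX plants with bounded disturbance and measurement noise, and the worst case is taken over plants of any order.

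For linear predictors the optimal horizon-independent factor is $\gamma=3.5911\ldots$, the root of $\gamma\ln\gamma=\gamma+1$. It is guaranteed by explicit convex combinations of delayed predictions, whose weights depend only on the error bounds. If the predictions must come from one state-space model and a linear observer, the optimal factor grows linearly with the horizon $\pb$. If they come from iterating the optimal one-step model, the worst-case factor is $2^{\pb}-1$ in the limit of high model order.

When the last predictor uses inputs only, the convex combinations give a recursively feasible MPC law with linear constraints tightened offline.
\end{abstract}

\section{Introduction}\label{sec:intro}
Fitting prediction models to the horizon over which a controller uses them is an old idea \cite{shook}. Terzi, Fagiano, Farina and Scattolini \cite{terzi19} developed it in a Set Membership framework. They learn one linear predictor for each step $p\le\pb$, together with a worst-case error bound. These bounds are tighter than those of an iterated one-step model \cite{terzi18}, but the prediction made at the next sampling time may leave the interval predicted now. For this reason \cite{terzi19} places the multi-step predictors in the cost function, and enforces the constraints through a state-space realization of the one-step model. The same obstacle is discussed in \cite{koehler}.

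Later work has avoided it by changing the controller. In \emph{multi-rate} schemes \cite{terzi22,saccani} a block of inputs is applied between optimizations. In the \emph{predictor substitution} method of Steffen and Cannon \cite{steffen}, the closest work to ours, an online test replaces offending predictions by older ones and may shorten the horizon. That method covers nonlinear systems, includes a stability guarantee, and does not inflate the bounds, but its constraints change with the outcome of the test. Single-step and multi-step models have also been compared statistically \cite{somalwar}.

We ask how much accuracy must be given up to make the predictions themselves consistent, and whether a state-space model is a good way of doing so. To our knowledge neither an upper nor a lower bound was known. We measure the loss as the largest ratio between the radius of a nested interval and the optimal error bound at the same step. Over stable ARX plants of unrestricted order, with bounded disturbance and noise, the worst-case losses are as follows.
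\begin{center}
\begin{tabular}{lll}
\hline
Predictions generated by & Loss & \\ \hline
the best linear predictors & $\le\gamma$, and $\to\gamma$ as $\pb\to\infty$ & Thms.~\ref{th:mix}, \ref{th:sharp}\\
the best model and linear observer & $\Theta(\pb)$ & Thm.~\ref{th:ss}\\
the optimal one-step model (high order) & $2^{\pb}-1$ & Thm.~\ref{th:one}\\ \hline
\end{tabular}
\end{center}

The upper bound $\gamma$ combines two known devices. Averaging forecasts issued at different times is used to reduce forecast revisions \cite{godahewa}. Geometric thresholds with a random offset, and the number $\gamma$ itself, come from linear search and minimum latency problems \cite{beck,kao,goemans}. Most of the work lies in the lower bounds, which must hold against predictors of unlimited memory for a stable ARX plant with a single sensor. They rest on a realization lemma, which shows that such plants can reproduce interpolation problems in $\ell_1$.

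Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the bounds, and Section~\ref{sec:mpc} the resulting controller. An example and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:concl}. The proofs are in the Appendix.

\section*{Notation}
The symbol $x$ denotes both the unit delay and a complex variable. For a formal power series $f$, $[f]_j$ is the coefficient of $x^j$, $f_{<p}=\sum_{j<p}[f]_jx^j$, and $f\equiv_p f'$ means $f_{<p}=f'_{<p}$. The algebra of real series with $\|f\|=\sum_j|[f]_j|<\infty$ is $\ell_1$. For a function on the unit circle, $\|\cdot\|$ is the sum of the moduli of all its Fourier coefficients. This norm is submultiplicative and is bounded by a constant times the $C^1$ norm. If $b$ is a real polynomial with all zeros in the open unit disc, then $b\ell_1$ consists of the elements of $\ell_1$ that vanish at those zeros, with multiplicity.

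\section{Problem formulation: nested prediction intervals}\label{sec:problem}
As in \cite{terzi19}, the plant is
\begin{equation}\label{eq:plant}
\mathcal A(x)z=\mathcal B(x)u+xv,\qquad y=z+d,
\end{equation}
where $\mathcal A,\mathcal B$ are real polynomials with $\mathcal A(0)=1$ and $\mathcal B(0)=0$. The signals are the input $u$, the output $z$, its measurement $y$, the disturbance $v$ and the noise $d$.

\begin{assumption}\label{ass}
(Plant and signals) $\mathcal A$ has no zeros in $|x|\le1$. At all times $u\in\mathbb U$, a compact interval containing $0$, $|v|\le\bar v$ and $|d|\le\bar d$, with $\bar v,\bar d>0$.\hfill$\square$
\end{assumption}

This assumption is in force throughout, and $\pb\ge2$. A \emph{trajectory} is any bounded solution of \eqref{eq:plant} on all the integers that satisfies these bounds. A \emph{linear $p$-step predictor} is
\begin{equation}\label{eq:pred}
\hat z_p=\theta_p(x)y+\beta_p(x)u,\qquad \theta_p\in x^p\ell_1,\quad\beta_p\in x\ell_1 .
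\end{equation}
Thus $\hat z_p(k+p)$ can be computed at time $k$ from the past data and the planned inputs. The predictor has \emph{order $o$} if $\theta_p$ and $\beta_p$ are polynomials of degree at most $p+o-1$; these are the models of \cite{terzi19}. Its \emph{error} is $\sup|z(t)-\hat z_p(t)|$ over all trajectories. We write $\eb_p(o)$ for the least error at order $o$, and $\eb_p$ for the least error of all predictors \eqref{eq:pred}. The bound $\eb_p$ is positive and nondecreasing in $p$, and $\eb_p(o)\downarrow\eb_p$ as $o\to\infty$ (see the Appendix).

\begin{definition}\label{def}
Predictors $\hat z_1,\dots,\hat z_{\pb}$ are \emph{nested} with radii $r_1,\dots,r_{\pb}$ if, on every trajectory and for $1\le p<\pb$,
\begin{equation}\label{eq:nested}
|z(t)-\hat z_1(t)|\le r_1,\qquad|\hat z_p(t)-\hat z_{p+1}(t)|\le r_{p+1}-r_p .
\end{equation}
The \emph{conservativeness} of the family is $\max_{p\le\pb}r_p/\eb_p$.\hfill$\square$
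\end{definition}

Condition \eqref{eq:nested} says that the intervals $[\hat z_p(t)-r_p,\hat z_p(t)+r_p]$ contain $z(t)$ and shrink by inclusion as time $t$ approaches. In particular, the conservativeness is at least one. Inclusion is exactly what guarantees, for every interval constraint, that an input plan certified at one time is certified again at the next.

For each plant, take the infimum of the conservativeness over all nested linear families. The supremum of this quantity over plants is denoted by $\Gamma_{\rm lin}(\pb)$.

\begin{remark}\label{rem:scope}
a) Intersecting all past intervals gives nested intervals with no inflation. However, their endpoints are not affine in the inputs, and the resulting constraints are in general nonconvex.\\
b) Our lower bounds concern Definition~\ref{def}. They do not apply to schemes that obtain feasibility by other means, such as online selection of predictors \cite{steffen} or a feedback correction of the plan.
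\end{remark}

\section{The price of nested predictions}\label{sec:main}
\subsection{Combining independent multi-step models}
Suppose that $j$-step predictors $\hat z_j$, $j\le\pb$, are given, with errors at most $\tau_j>0$. They may be learned from data as in \cite{terzi19}, provided the bounds hold on all trajectories. A $j$-step predictor is also a $p$-step predictor for $p\le j$. Replacing each predictor by the best later one when necessary, we may therefore assume $\tau_1\le\dots\le\tau_{\pb}$.

Let $\gamma=3.5911\ldots$ solve $\gamma\ln\gamma=\gamma+1$. Put $\lambda(s)=\min\{1,\log_\gamma s\}$ and $\tau_{\pb+1}=\infty$, and define
\begin{equation}\label{eq:W}
W_{pj}=\lambda(\tau_{j+1}/\tau_p)-\lambda(\tau_j/\tau_p),\qquad1\le p\le j\le\pb .
\end{equation}
All other entries, including $W_{0j}$, are zero. Rows $1,\dots,\pb$ are probability vectors. Set
\begin{equation}\label{eq:mix}
\tilde z_p=\sum_{j=p}^{\pb}W_{pj}\hat z_j,\qquad r_p=\sum_{i=1}^p\sum_{j=1}^{\pb}\tau_j\,|W_{ij}-W_{i-1,j}| .
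\end{equation}

\begin{theorem}\label{th:mix}
The predictors $\tilde z_p$ are nested with the radii \eqref{eq:mix}, and $r_p\le\gamma\tau_p$ for all $p\le\pb$.\hfill$\square$
\end{theorem}
\seeapp

Only the numbers $\tau_j$ enter the weights. If the given predictors have order $o$, the new ones have order $o+\pb-1$.

\begin{remark}
The family \eqref{eq:mix} is nested for every upper triangular $W$ with unit row sums. For given $\tau_j$, the weights can therefore be improved by minimizing $\max_pr_p/\tau_p$, which is a linear program.
\end{remark}

\subsection{Optimality of the constant}
One might hope to beat $\gamma$ by designing all predictors jointly, with exact knowledge of the plant and unlimited memory. In the worst case this is impossible.

\begin{theorem}\label{th:sharp}
For every $a>1$,
\[
\frac{\gamma\ln a}{a-1+5/(\pb-1)}\le\Gamma_{\rm lin}(\pb)\le\gamma .
\]
In particular, $\Gamma_{\rm lin}(\pb)=\gamma-O(\pb^{\,-1/2})$.\hfill$\square$
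\end{theorem}
\seeapp

The proof uses \eqref{eq:nested} at a single target time. It therefore also covers linear predictors and radii that vary in time according to a fixed schedule.

\subsection{Predictions generated by one state-space model}
Consider a model of any finite dimension, not necessarily a realization of the plant, with an observer such that $A-LC$ is Schur stable:
\begin{equation}\label{eq:ss}
\begin{aligned}
\hat X(k+1)&=A\hat X(k)+B_1u(k)+L\big(y(k)-C\hat X(k)\big),\\
\hat z_p(k+p)&=CA^{p-1}\hat X(k+1)+\textstyle\sum_{i=1}^{p-1}CA^{p-1-i}B_1u(k+i).
\end{aligned}
\end{equation}
Here $\hat X$ is the bounded solution. Iterating a one-step predictor of finite order is the special case in which $A-LC$ is nilpotent. Define $\Gamma_{\rm ss}(\pb)$ like $\Gamma_{\rm lin}(\pb)$, with the infimum restricted to families \eqref{eq:ss}.

\begin{theorem}\label{th:ss}
There is an absolute constant $c_0>0$ such that
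\[
c_0\,\pb\le\Gamma_{\rm ss}(\pb)\le14\,\pb .
\]
\end{theorem}
\seeapp

The model that gives the upper bound is built from the optimal predictors at several steps. The model of \cite{terzi19} is instead a data-based estimate of the optimal one-step predictor. The next result concerns that predictor itself, with no estimation error.

\begin{theorem}\label{th:one}
Let $\hat z_p$ be the iterates of a one-step predictor of order $o$ with error $\eb_1(o)$.
\begin{enumerate}
\item They are nested with radii $r_p\le(2^p-1)\max_{j\le p}\eb_j(o)$. As $o\to\infty$, this bound tends to $(2^p-1)\eb_p$.
\item For every $c<2^{\pb}-1$ there is a plant such that, for all sufficiently large $o$ and every optimal one-step predictor of order $o$, the error of $\hat z_{\pb}$ exceeds $c\,\eb_{\pb}$.\hfill$\square$
\end{enumerate}
\end{theorem}
\seeapp

Claim 2 concerns the actual error. No refinement of the disturbance bound attached to the model can remove this loss.

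\section{MPC with nested multi-step models}\label{sec:mpc}
Let the output be constrained to an interval $[z_{\min},z_{\max}]$. Suppose that the predictors of Theorem~\ref{th:mix} have finite order and that the last one uses inputs only: $\hat z_{\pb}=\beta(x)u$, with $\beta$ a polynomial of degree at most $m$. Since the plant is stable, such a predictor has a finite error bound and can be appended to any given family. For $p>\pb$ put $\tilde z_p=\hat z_{\pb}$ and $r_p=r_{\pb}$.

At time $k$ the decision variables are $u(k),\dots,u(k+N_c-1)\in\mathbb U$, and the last value is held afterwards. Any continuous cost is minimized subject to the linear constraints
\begin{equation}\label{eq:mpc}
z_{\min}+r_p\le\tilde z_p(k+p)\le z_{\max}-r_p,\qquad1\le p\le\max\{\pb,N_c+m\},
\end{equation}
and $u(k)$ is applied.

\begin{theorem}\label{th:mpc}
If this problem is feasible at $k=0$, it is feasible at every $k\ge0$. Moreover, $u(k)\in\mathbb U$ and $z(k+1)\in[z_{\min},z_{\max}]$ for all $k\ge0$.\hfill$\square$
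\end{theorem}
\seeapp

The problem is solved at every sampling time, with a fixed horizon and with constraints tightened by at most $\gamma$ times the given bounds. Convergence depends on the cost and is not addressed here.

\section{Example}\label{sec:example}
Take $z(k+1)=0.95z(k)+0.05u(k)+v(k)$, with $\bar v=0.01$, $\bar d=0.1$ and $\pb=20$. Iterating the exact model from $y(k)$ gives the errors
\[
\tau_p=0.2-0.1\cdot0.95^p,\qquad\tau_1=0.105,\quad\tau_{20}\approx0.164 .
\]
These are optimal. Indeed, with $u=0$, the trajectory with $z=0.1$ and $d=-0.1$ up to time $k$, driven by $v=\bar v$ afterwards, has zero measurements up to time $k$ and reaches $z(k+p)=\tau_p$.

If these predictors are used unchanged, nestedness requires
\[
r_{20}\ge0.205\,\frac{1-0.95^{20}}{0.05}-0.1\approx2.53,
\]
by \eqref{eq:ssr} below. For the combination \eqref{eq:mix} we have $W_{pj}=\log_\gamma(\tau_{j+1}/\tau_j)$ for $p\le j<20$, so
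\[
r_{20}=\tau_{20}+2\sum_{j<20}\tau_j\log_\gamma\frac{\tau_{j+1}}{\tau_j}\le\tau_{20}+\frac{2(\tau_{20}-\tau_1)}{\ln\gamma}<0.257 .
\]
For this simple plant a slower observer would also give a large reduction. Theorem~\ref{th:ss} shows that observer tuning cannot guarantee a horizon-independent factor in general.

\section{Conclusions}\label{sec:concl}
For stable ARX plants with bounded disturbance and noise, independent multi-step predictors can be made nested at a loss of at most $3.5911\ldots$, and no linear method guarantees a smaller constant. Obtaining nestedness from a single model costs, in the worst case, a factor proportional to the horizon. The plants used in the lower bounds have very high order. The exact losses at a fixed plant order, and the effect of feedback corrections of the plan, are not determined here.

\section*{Appendix}
\subsection*{Preliminaries}
Put $g=\bar v/\mathcal A\in\ell_1$ and
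\[
N(F)=\|Fg\|+\bar d\,\|F\|,\qquad F\in\ell_1 .
\]
The supremum of $|Fy-\beta u|$ over trajectories with $u=0$ is $N(F)$. Over all trajectories it is at most $N(F)+\|F\mathcal B/\mathcal A-\beta\|\max_{u\in\mathbb U}|u|$. For a predictor \eqref{eq:pred} write $F_p=1-\theta_p$. Since $d(t)$ is free, $\sup|y-\hat z_p|$ equals the error plus $\bar d$. Hence
\begin{equation}\label{eq:ep}
e_p:=\eb_p+\bar d=\min\{N(F):F\in\ell_1,\ F\equiv_p1\}.
\end{equation}
The minimum is attained: a minimizing sequence is bounded in $\ell_1$, so it has a coefficientwise convergent subsequence, and Fatou's lemma applies. Truncating $F$ and $F\mathcal B/\mathcal A$ shows that $\eb_p(o)\downarrow\eb_p$. Also, $\|(1-\theta)g\|+\bar d\|\theta\|\ge\max\{0,1-\|\theta\|\}\|g\|+\bar d\|\theta\|$, so
\begin{equation}\label{eq:dich}
\eb_p\ge\min\{\|g\|,\bar d\}.
\end{equation}
A nested family with conservativeness $c$ satisfies $r_p+\bar d\le ce_p$, because $c\ge1$.

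For a family \eqref{eq:ss}, let $F=F_1=1-xC(I-x(A-LC))^{-1}L$. Its formal inverse is $h=1+\sum_{p\ge1}CA^{p-1}Lx^p$, and
\[
\hat z_p-\hat z_{p+1}=[h]_p\,x^p(y-\hat z_1).
\]
If $\epsilon$ is the error of $\hat z_1$, it follows that $F_p=Fh_{<p}$ and that the least nested radii satisfy
\begin{equation}\label{eq:ssr}
r_p+\bar d=(\epsilon+\bar d)\,\|h_{<p}\|\ge N(F)\,\|h_{<p}\| .
\end{equation}
Conversely, given $F\in\ell_1$ with $F(0)=1$, truncations of $F$ and $F\mathcal B/\mathcal A$ give families \eqref{eq:ss} for which $r_p+\bar d$ tends to $N(F)\|(1/F)_{<p}\|$.

\subsection*{Proof of Theorem~\ref{th:mix}}
Put $\tilde z_0=z$. Then
\[
\tilde z_i-\tilde z_{i-1}=\sum_j(W_{ij}-W_{i-1,j})(\hat z_j-z),\qquad1\le i\le\pb,
\]
which gives \eqref{eq:nested}.

Let $\xi$ be uniform on $[0,1)$. Let $T_p$ be the least number of the form $\gamma^{\,l+\xi}$, $l$ an integer, that is at least $\tau_p$. Let $J_p$ be the largest $j$ with $\tau_j\le T_p$. The variable $\log_\gamma(T_p/\tau_p)$ is uniform on $[0,1)$. Therefore $\Pr(J_p=j)=W_{pj}$ and $\mathbb ET_p=\tau_p(\gamma-1)/\ln\gamma$.

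Put $\mu=(\gamma+1)/(\gamma-1)$. If $J_i\ne J_{i-1}$, then $T_i\ge\gamma T_{i-1}$, and so
\[
\tau_{J_i}+\tau_{J_{i-1}}\le T_i+T_{i-1}\le\mu(T_i-T_{i-1}).
\]
Since $T_i\ge T_{i-1}$ always holds, for $i\ge2$ we obtain
\[
r_i-r_{i-1}\le\mathbb E\sum_j\tau_j\,|\mathbf 1_{J_i=j}-\mathbf 1_{J_{i-1}=j}|\le\mu\,\mathbb E(T_i-T_{i-1}).
\]
Also $r_1=\mathbb E\tau_{J_1}\le\mu\,\mathbb ET_1$. Summing gives $r_p\le\tau_p(\gamma+1)/\ln\gamma=\gamma\tau_p$.\hfill$\blacksquare$

\subsection*{A realization lemma}
The lemma below turns the problem of extending the first $p$ coefficients of $\psi$ to a small element of $b\ell_1$ into a prediction problem. The polynomial $\mathcal B$ plays no role and may be arbitrary.

\begin{lemma}\label{lem}
Let $b$ be a nonconstant real polynomial with all zeros in $0<|x|<1$. Let $\psi\in b\ell_1$ with $\psi(0)\ne0$, let $H\ge1$, and let $\eta>0$. There exist a plant satisfying Assumption~\ref{ass} and a linear map $\Pi:\ell_1\to b\ell_1$ such that:
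\begin{enumerate}
\item $\Pi F\equiv_H\psi F$ and $\|\Pi F\|\le(1+\eta)N(F)$ for all $F\in\ell_1$;
\item $e_p\le(1+\eta)\|f\|$ whenever $p\le H$, $f\in b\ell_1$ and $f\equiv_p\psi$.\hfill$\square$
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Write $\psi=bS$ with $S\in\ell_1$, changing the sign of $b$ if necessary so that $S(0)>0$. Fix $\delta\in(0,1)$ with $(1+\delta)^2/(1-\delta)^2\le1+\eta$. We choose, in this order, an integer $T$, two zero-free functions $V_\pm$, and an integer $\nu$.

\smallskip
\noindent\emph{Step 1: an auxiliary norm.} For $\nu\ge1$ and a series $G\in\ell_1$ in the variable $w$, let
\[
M_0(G)=\|(1+w/2)^\nu G\|+\|(1-w/2)^\nu G\| .
\]
Let $\kappa>0$ be its minimum subject to $G(0)=1$. As in \eqref{eq:ep}, it is attained at some $G^*$. Every $G$ satisfies $\kappa|G(0)|\le M_0(G)$. Writing $G=G(0)G^*+wG'$, we thus have $M_0(G')\le2M_0(G)$. By iteration,
\begin{equation}\label{eq:two}
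\kappa\,|[G/G^*]_j|\le2^jM_0(G).
\end{equation}
This is a form of the known radius-two bound for optimal predictors in normed spaces \cite{knockaert}.

For $T\ge H$ put $U_\pm=(1\pm x^T/2)^\nu$ and $M(G)=\|U_+G\|+\|U_-G\|$. If $G=\sum_{r<T}x^rG_r(x^T)$, then $M(G)=\sum_rM_0(G_r)$. By \eqref{eq:two}, the series $\phi=G/G^*(x^T)$ satisfies
\begin{equation}\label{eq:blocks}
\phi\equiv_TG,\qquad\kappa\sum_{jT\le i<(j+1)T}|[\phi]_i|\le2^jM(G).
\end{equation}

Fix $\rho<1$ larger than the moduli of the zeros of $b$. Let $R_i$ be the polynomial of degree less than $\deg b$ for which $b$ divides $x^i-x^HR_i$. Hermite interpolation gives $\|R_i\|\le C_0\rho^i$, with $C_0$ depending only on $b,H,\rho$. Fix an odd $T\ge H$ so large that $C_0\sum_{j\ge1}(2\rho^T)^j\le\delta$. This choice does not depend on $\nu$.

By \eqref{eq:two} with $G=1$, the series $1/G^*(x^T)$ is analytic near $|x|\le\rho$. Hence, for $G\in b\ell_1$, the function $\phi$ vanishes at the zeros of $b$, with multiplicity. So does the polynomial
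\[
\Pi_0G=\phi_{<T}+x^H\sum_{i\ge T}[\phi]_iR_i .
\]
Thus $\Pi_0$ maps $b\ell_1$ linearly into itself, and \eqref{eq:blocks} gives
\begin{equation}\label{eq:Pi0}
\Pi_0G\equiv_HG,\qquad\kappa\|\Pi_0G\|\le(1+\delta)M(G).
\end{equation}

\noindent\emph{Step 2: replacing $b$ by zero-free functions.} Let
\[
E_\pm=\{x:|x|=1,\ \pm\operatorname{Re}x^T\ge-1/2\}.
\]
Choose smooth functions $\chi_\pm$ on the circle, supported in $E_\pm$ and equal to one where $\pm\operatorname{Re}x^T\ge-1/4$. The set $E_\pm$ consists of $T$ disjoint arcs. Since $T$ is odd, its only real point is $\pm1$. With $\sigma_\pm=\operatorname{sign}b(\pm1)$, the function $\log(\sigma_\pm b)$ therefore has a branch near $E_\pm$ that commutes with conjugation.

Apply Runge's theorem to the function equal to this branch near $E_\pm$ and to $-\log S$ near $0$, on a small symmetric compact neighbourhood of $E_\pm\cup\{0\}$ with connected complement. The approximating polynomials can be made real by symmetrization. Their first $H$ coefficients converge to those of $-\log S$, so they can be made exact by corrections tending to zero. Derivatives also converge on $E_\pm$. Exponentiating, we obtain invertible elements $V_\pm$ of $\ell_1$ with
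\[
V_\pm S\equiv_H1,\qquad\|\chi_\pm\Delta_\pm\|\le\delta/2,\qquad\text{where }\Delta_\pm=V_\pm/b-\sigma_\pm .
\]
On the support of $1-\chi_\pm$ we have $|(2\pm x^T)/(2\mp x^T)|^2\le2/3$. Hence $(1-\chi_\pm)\Delta_\pm U_\pm/U_\mp\to0$ in $C^1$ as $\nu\to\infty$. Fix $\nu$ so that both of these functions have norm at most $\delta/2$. The identity
\[
U_\pm V_\pm G-\sigma_\pm U_\pm bG=\chi_\pm\Delta_\pm\cdot U_\pm bG+(1-\chi_\pm)\Delta_\pm\frac{U_\pm}{U_\mp}\cdot U_\mp bG
\]
then gives, for every $G\in\ell_1$,
\begin{equation}\label{eq:comp}
\big|\,\|U_+V_+G\|+\|U_-V_-G\|-M(bG)\,\big|\le\delta M(bG).
\end{equation}

\noindent\emph{Step 3: the plant.} The series $\mathcal A_\infty=U_-V_-/(U_+V_+)$ is invertible in $\ell_1$ and equals one at the origin. Let $\mathcal A$ be a truncation of it, long enough that $\mathcal A$ is invertible in $\ell_1$ and $\|\mathcal A_\infty/\mathcal A-1\|\le\delta$. Set $\bar v=\bar d=1/\kappa$. Assumption~\ref{ass} holds.

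Every $F\in\ell_1$ can be written uniquely as $F=U_-V_-G$ with $G\in\ell_1$, and
\[
\kappa N(F)=\|(\mathcal A_\infty/\mathcal A)U_+V_+G\|+\|U_-V_-G\| .
\]
By \eqref{eq:comp},
\[
(1-\delta)^2M(bG)\le\kappa N(F)\le(1+\delta)^2M(bG).
\]
Moreover, $\psi F=bSU_-V_-G\equiv_HbG$. Claim 1 follows from \eqref{eq:Pi0} with $\Pi F=\Pi_0(bG)$.

For claim 2, take $G=G^*(x^T)f/b$. Then $M(bG)\le\kappa\|f\|$ and $\psi F\equiv_Hf\equiv_p\psi$. Hence $F\equiv_p1$ and $N(F)\le(1+\eta)\|f\|$.\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:sharp}}
The upper bound is Theorem~\ref{th:mix} with $\tau_p=\eb_p$.

For the lower bound, apply Lemma~\ref{lem} with $b=1-ax$, $\psi=1-(ax)^{\pb}$ and $H=\pb$. The choice $f=1-(ax)^p$ gives $e_p\le(1+\eta)(1+a^p)$. Consider a nested linear family with conservativeness $c$. By \eqref{eq:nested}, $N(F_1)\le r_1+\bar d$ and $N(F_{p+1}-F_p)\le r_{p+1}-r_p$. With $f_p=\Pi F_p$ and $c'=(1+\eta)^2c$, it follows that
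\begin{equation}\label{eq:len}
\Lambda_p:=\|f_1\|+\sum_{i=1}^{p-1}\|f_{i+1}-f_i\|\le c'(1+a^p).
\end{equation}
Since $f_p\equiv_p1$ and $f_p(1/a)=0$, we can write
\[
f_p=1-\sum_{j\ge p}\alpha_{pj}(ax)^j,\qquad\sum_j\alpha_{pj}=1,
\]
with $\alpha_{pj}=0$ for $j<p$. The $\alpha_{pj}$ may have either sign. Define
\[
\Phi_p=\sum_{j\ge p}\big(\gamma(j-p)\ln a-1\big)\alpha_{pj}.
\]
The minimum of $\exp(s)-\gamma s+1$ is $\gamma-\gamma\ln\gamma+1=0$. Hence $|\gamma s-1|\le\exp(s)$ for $s\ge0$. This gives $|\Phi_p|\le a^{-p}\|f_p\|\le a^{-p}\Lambda_p$, and
\begin{align*}
\gamma\ln a+\Phi_{p+1}-\Phi_p&=\sum_{j\ge p}\big(\gamma(j-p)\ln a-1\big)(\alpha_{p+1,j}-\alpha_{pj})\\
&\le a^{-p}(\Lambda_{p+1}-\Lambda_p).
\end{align*}
Sum over $1\le p<\pb$, sum by parts, and use the bounds on $\Phi_1$ and $\Phi_{\pb}$. With \eqref{eq:len}, this yields
\[
(\pb-1)\gamma\ln a\le(a-1)\sum_{p=2}^{\pb}a^{-p}\Lambda_p+2a^{-\pb}\Lambda_{\pb}\le c'\big((a-1)(\pb-1)+5\big).
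\]
Letting $\eta\to0$ proves the bound. The last assertion follows with $a=1+\pb^{\,-1/2}$.\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:ss}}
\emph{Upper bound.} If $\|g\|\le\bar d$, then $\eb_p=\|g\|$ by \eqref{eq:dich}, and $F=1$ gives conservativeness one. Otherwise $e_p\le2\eb_p$. In this case we pass to a weighted quadratic norm, in the spirit of the change of density in \cite{lewis}.

For each nonempty set $I_i=\{p\le\pb:2^ie_1\le e_p<2^{i+1}e_1\}$, let $n_i=|I_i|$ and $p_i=\max I_i$, and let $F^i$ attain $e_{p_i}$ in \eqref{eq:ep}. Write $E_{t,1}(F)=[Fg]_t$ and $E_{t,2}(F)=\bar d[F]_t$. With $\rho=1-1/\pb$, define
\[
w_{t,s}=\sum_i\frac{n_i}{e_{p_i}}\sum_{j\ge0}\rho^j|E_{t+j,s}(F^i)|,\qquad|F|_w^2=\sum_{t\ge0}\sum_{s=1}^2\frac{E_{t,s}(F)^2}{w_{t,s}} .
\]
Here $0/0=0$, and a positive number divided by zero is infinite. We have $\sum w_{t,s}\le\pb^2$, $w_{t,s}\ge\rho w_{t+1,s}$, and $w_{t,s}\ge n_i|E_{t,s}(F^i)|/e_{p_i}$. These imply, respectively,
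\begin{equation}\label{eq:hil}
N(F)\le\pb\,|F|_w,\qquad|xF|_w^2\ge\rho|F|_w^2,\qquad|F^i|_w^2\le e_{p_i}^2/n_i .
\end{equation}
By the first inequality and Fatou's lemma, the elements of $\ell_1$ with $|F|_w<\infty$ form a Hilbert space on which $F\mapsto F(0)$ is continuous. Let $G$ be its element of least norm with $G(0)=1$, and put $h=1/G$.

The decomposition $F=F(0)G+xF'$ is orthogonal, so $|F|_w^2\ge F(0)^2|G|_w^2+\rho|F'|_w^2$. By iteration,
\[
|F|_w^2\ge|G|_w^2\sum_j\rho^j[F/G]_j^2 .
\]
Take $F=F^i$, for which $F^i/G\equiv_{p_i}h$. Since $\rho^{\pb-1}\ge1/3$, the Cauchy--Schwarz inequality and \eqref{eq:hil} give
\[
N(G)\sum_{p\in I_i}|[h]_{p-1}|\le\sqrt3\,\pb\,e_{p_i}\le\sqrt3\,\pb\,2^{i+1}e_1 .
\]
For $p\in I_i$, summing over the sets up to $I_i$ yields
\[
N(G)\|h_{<p}\|\le4\sqrt3\,\pb\,e_p\le8\sqrt3\,\pb\,\eb_p .
\]
As $8\sqrt3<14$, the converse statement after \eqref{eq:ssr} proves the upper bound.

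\smallskip
\noindent\emph{Lower bound.} Let $D=\big((2x-1)/(2-x)\big)^n$. Szehr and Zarouf \cite[Lemma~1]{szehr} prove that there is an absolute constant $K$ such that
\begin{equation}\label{eq:SZ}
|[(1-x^2)D]_j|\le K/\sqrt n\qquad\text{for all }j\ge0,\ n\ge1 .
\end{equation}
Put $m=4n$ and $S=\sum_{j\le m}[D]_jx^{m-j}$. On the unit circle $D(x)D(1/x)=1$, so
\[
R:=x^m-DS=D\sum_{j>m}[D]_jx^{m-j}.
\]
We have $|D|=1$ on $|x|=1$ and $|D|\le4^n$ on $|x|=3/2$. Thus $|[D]_j|\le\min\{1,4^n(2/3)^j\}$. For $n\ge3$ it follows that
\[
\|D\|\le5n,\qquad\|R\|\le10n(64/81)^n .
\]
Let $n$ exceed a sufficiently large absolute constant, and let $\varepsilon>0$ be sufficiently small in terms of $n$. Apply Lemma~\ref{lem} with
\[
b=(2x-1)^n,\qquad\psi=D(\varepsilon+x^{m+1}S),\qquad H=2m+2,\qquad\eta=1 .
\]
The choices $f=\varepsilon D$ and $f=\psi$ give $e_{m+1}\le10n\varepsilon$ and $e_H\le4$.

Suppose $\pb\ge H$, and consider a family \eqref{eq:ss} with conservativeness $c\le n$. By \eqref{eq:ssr},
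\begin{equation}\label{eq:tests}
N(F)\|h_{<m+1}\|\le10n^2\varepsilon,\qquad N(F)\|h_{<H}\|\le4c .
\end{equation}
Write $\Pi F=\varepsilon DG$, where $G\in\ell_1$ and $G(0)=1$, and let $\omega=1/G$ as a formal series. From $(\Pi F)h\equiv_H\psi$ we get
\begin{equation}\label{eq:h}
h\equiv_H\omega+\varepsilon^{-1}x^{m+1}S\omega .
\end{equation}

We first bound $N(F)$ from below by the duality argument of \cite{szehr}. The mean of $(1-x^2)\overline D\,\Pi F$ over the circle is $\varepsilon$. Since $(1-x^2)\overline D=-x^2\overline{(1-x^2)D}$, \eqref{eq:SZ} gives $\varepsilon\le K\|\Pi F\|/\sqrt n$. Hence
\begin{equation}\label{eq:NF}
N(F)\ge\varepsilon\sqrt n/(2K).
\end{equation}

We next bound $\|h_{<H}\|$ from below. By \eqref{eq:tests}--\eqref{eq:NF}, $\|\omega_{<m+1}\|\le20Kn^{3/2}$. Also $\|G\|\le\|\overline D\|\,\|\Pi F\|/\varepsilon\le100n^3$, so the first $H$ coefficients of $\omega$ are bounded in terms of $n$ alone. By \eqref{eq:h},
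\[
[(1-x^2)Dh]_{2m+1}=[(1-x^2)D\omega]_{2m+1}+\varepsilon^{-1}\big(1-[(1-x^2)R\omega]_m\big).
\]
For large $n$ we have $|[(1-x^2)R\omega]_m|\le2\|R\|\,\|\omega_{<m+1}\|\le1/4$. The first term on the right is bounded independently of $\varepsilon$ and of the family. For small $\varepsilon$, the right side is therefore at least $1/(2\varepsilon)$. Applying \eqref{eq:SZ} to the left side gives
\[
\|h_{<H}\|\ge\sqrt n/(2K\varepsilon).
\]
Together with \eqref{eq:tests} and \eqref{eq:NF}, this yields $c\ge n/(16K^2)$.

Every family \eqref{eq:ss} for this plant thus has conservativeness at least $n\min\{1,1/(16K^2)\}$. For large $\pb$ take $n=\lfloor(\pb-2)/8\rfloor$. The remaining horizons are covered by $\Gamma_{\rm ss}\ge1$, after decreasing $c_0$.\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:one}}
\emph{Proof of claim 1.} By \eqref{eq:ssr}, the least radii satisfy $r_1=\eb_1(o)$ and $r_{p+1}=r_p+|[h]_p|(r_1+\bar d)$. Let $\hat z'$ be an optimal $(p+1)$-step predictor of order $o$. The difference $\hat z_p(t)-\hat z'(t)$ is bounded in modulus by $r_p+\eb_{p+1}(o)$. It is a linear combination of $y(t-p),\dots,y(t-p-o)$ and $u(t-1),\dots,u(t-p-o)$. The coefficient of $y(t-p)$ is $[1-Fh_{<p}]_p=[h]_p$.

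Set the inputs from time $t-p$ onwards to zero. This places no restriction on the measurements up to time $t-p$. If $[h]_p\ne0$, the difference becomes $[h]_p\big(y(t-p)-\hat z''(t-p)\big)$ for some one-step predictor $\hat z''$ of order $o$. The error of $\hat z''$ is at least $r_1$, so
\[
|[h]_p|(r_1+\bar d)\le r_p+\eb_{p+1}(o).
\]
This also holds when $[h]_p=0$. Hence $r_{p+1}\le2r_p+\eb_{p+1}(o)$, and the claim follows by induction.

\smallskip
\noindent\emph{Proof of claim 2.} We may assume $c\ge1$. Choose $a\in(1,2)$ with $a^{\pb}-1>c$. Then choose $m\ge\pb$ so large that $Q=(a^m-1)/(a-1)$ exceeds $1+a^m$. Let
\[
b=\psi=\sum_{j<m}(ax)^j,\qquad f^*=(1-ax)b=1-(ax)^m .
\]
We first show that $f^*$ is the only $f\in b\ell_1$ with $f(0)=1$ and $\|f\|\le1+a^m$. Such an $f$ vanishes at $\zeta/a$ for every $m$-th root of unity $\zeta\ne1$. Hence $s=\sum_{i\ge0}[f]_{r+im}a^{-r-im}$ is the same for all $0\le r<m$. Summing over these residue classes gives
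\[
\|f\|\ge1+a^m|1-s|+(Q-1)|s|,
\]
which forces $s=0$. Then $\sum_{i\ge1}[f]_{im}a^{-im}=-1$, while $\|f-1\|\le a^m$. This is possible only for $f=f^*$.

Apply Lemma~\ref{lem} with $H=m+\pb$ along a sequence $\eta\to0$. The resulting plants satisfy $e_1\le(1+\eta)(1+a^m)$ and $e_{\pb}\le(1+\eta)Q$. Suppose that the claim fails for each of them. Since $\eb_1(o)\downarrow\eb_1$, each plant then has a one-step predictor with
\begin{equation}\label{eq:fail}
N(F)\le(1+\eta)e_1,\qquad N(Fh_{<\pb})\le c\,e_{\pb}\le c(1+\eta)Q .
\end{equation}
Any coefficientwise limit point of $\Pi F$ lies in $b\ell_1$, equals one at the origin, and has norm at most $1+a^m$. Thus $\Pi F\to f^*$ coefficientwise. Since $h\equiv_H\psi/\Pi F$, we get $[h]_j\to a^j$ for $j<H$.

Now $\Pi(Fh_{<\pb})\equiv_H(\Pi F)h_{<\pb}$. Its first $H$ coefficients converge to those of $f^*\sum_{j<\pb}(ax)^j$, a polynomial of degree less than $H$. Therefore
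\[
\liminf N(Fh_{<\pb})\ge(1+a^m)\frac{a^{\pb}-1}{a-1}>(a^{\pb}-1)Q>cQ,
\]
which contradicts \eqref{eq:fail}.\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:mpc}}
For $p\ge\max\{\pb,N_c+m\}$, the prediction $\tilde z_p(k+p)$ equals $\beta(1)u(k+N_c-1)$. A feasible plan therefore satisfies \eqref{eq:mpc} for every $p\ge1$. The extended family is nested at all steps, because $\tilde z_{\pb}=\hat z_{\pb}$.

At time $k+1$ the tail of this plan is an admissible choice of the decision variables. Consider the trajectory that agrees with the actual one up to the measurement $y(k+1)$ and then continues with the plan and zero disturbances. On it, the predictions of $z(k+1+p)$ made at times $k$ and $k+1$ are $\tilde z_{p+1}(k+1+p)$ and $\tilde z_p(k+1+p)$, respectively. By Theorem~\ref{th:mix}, the new interval lies in the old one, and hence in $[z_{\min},z_{\max}]$. So the tail is feasible. The constraint with $p=1$ gives $z(k+1)\in[z_{\min},z_{\max}]$, and induction on $k$ completes the proof.\hfill$\blacksquare$

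\end{document}
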